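# The Price of Gaussian Prior Transformations in Kernel Embedding Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel embedding likelihood-free inference (KELFI) obtains closed-form posteriors by mapping the prior to a Gaussian. This step preserves the inference problem. However, it changes the estimator, and we show that it can raise the simulation cost exponentially. We consider a uniform prior on a $D$-dimensional cube, a fixed tolerance, $m$ prior simulations with non-degenerate noise, and Gaussian kernels whose length scale is bounded below. For likelihoods of non-integer Hölder smoothness $s>D/2$, suitable regularization gives $L^1$ posterior error $O_p(m^{-s/(2s+D)})$ in the original coordinates. After the transformation the worst-case order is exactly $(\log m)^{-s/2}$, even if an oracle chooses the length scale and regularization. For analytic likelihoods, a polynomial rate survives if and only if the likelihood is a polynomial. When all length scales are allowed and $s>D/2$, globally maximizing KELFI's marginal likelihood over both hyperparameters gives an inconsistent posterior. Truncating the surrogate likelihood restores the original rate up to logarithms.

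## 1 Introduction

Many scientific models are available only as simulators, and each simulation can be expensive. A likelihood-free method is therefore judged by how quickly its posterior error falls with the number $m$ of simulations.

KELFI (Hsu and Ramos, 2019) fits a surrogate likelihood with a conditional mean embedding, multiplies it by the prior, and learns its hyperparameters from the resulting marginal likelihood. Its formulas are closed-form for a Gaussian kernel and a Gaussian prior. Other product priors are reduced to this case by a quantile transformation, as in that paper's Lotka–Volterra experiment. For a fixed kernel the stated rate is $m^{-1/4}$, under a range condition that regularization is intended to relax.

One might hope that better regularization gives a polynomial rate for every smooth likelihood. In the original coordinates of a uniform prior, it does. We show that after the transformation it does not. For a fixed tolerance and a simulator with non-degenerate noise, we establish three results.

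1. **Model.** With the length scale bounded below, every surrogate either resolves only frequencies of order $\sqrt{\log m}$ or has almost all of its mass beyond the simulated region. This holds simultaneously for all regularizations, including zero.
2. **Learning.** For smoothness $s>D/2$, global maximization of the marginal likelihood selects the second kind of surrogate. Here the length scale is unrestricted.
3. **Inference.** With the length scale bounded below, the worst-case oracle rate is exactly $(\log m)^{-s/2}$. Among analytic likelihoods, only polynomials admit a polynomial rate.

## 2 Likelihood-Free Inference with a Transformed Prior

Let the parameter $\theta$ be uniform on $[0,1]^D$. Fix an observation $y$ and a bounded $\epsilon$-kernel $\kappa_\epsilon$, scaled to take values in $[0,1]$. A simulation $x\sim p(x\mid\theta)$ yields the response $\kappa=\kappa_\epsilon(y,x)$, and the likelihood is $\Lambda(\theta)=\mathbb E[\kappa\mid\theta]$. We assume throughout that

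$$\operatorname{Var}(\kappa\mid\theta)\ge\sigma^2>0\quad\text{for all }\theta. \tag{2.1}$$

This holds whenever the variance is continuous and positive on the closed cube.

The transformation sets $\theta=\Phi(z)$, with the normal distribution function applied to each coordinate. The prior of $z$ is the standard Gaussian density $\gamma$, and the likelihood becomes $L=\Lambda\circ\Phi$. Write $Z=\int L\gamma$.

Let $(z_j,\kappa_j)_{j=1}^m$ be independent prior simulations. Let $\ell(z,z')=\exp(-|z-z'|^2/2\beta^2)$, with reproducing kernel Hilbert space $\mathcal H$ and Gram matrix $G$. For $\beta>0$ and $\lambda\ge0$, the *kernel means likelihood* (KML) is

$$f=f_{\beta,\lambda}=\sum_{j=1}^m v_j\,\ell(z_j,\cdot),\qquad \mathbf v=(G+m\lambda I)^{-1}\boldsymbol\kappa .$$

It minimizes $\sum_j(\kappa_j-f(z_j))^2+m\lambda\|f\|_{\mathcal H}^2$. The *marginal kernel means likelihood* (MKML) is $q=q_{\beta,\lambda}=\int f\gamma$, and the *kernel means posterior* (KMP) is $f\gamma/q$. Its error is

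$$e(\beta,\lambda)=\|f/q-L/Z\|_\gamma,\qquad \|h\|_\gamma:=\int|h|\gamma,$$

with $e=\infty$ if $q=0$. This distance between densities does not depend on the coordinates. We write $e^\circ(\beta,\lambda)$ for the error obtained from the same simulations when the kernel is placed on $\theta$ instead.

Hölder exponents $s>0$ are non-integer, and $C^s(\mathbb R^D)$ consists of functions with finite global Hölder norm. "With high probability" means with probability tending to one as $m\to\infty$.

## 3 Limits of Kernel Embedding Likelihood-Free Inference

We treat the three stages of KELFI in turn. Theorems 3.1–3.3 apply to any problem with a standard Gaussian prior that satisfies (2.1), whether or not it comes from a transformation.

### 3.1 Model: Coarse and Escaped Surrogates

Put $R=2\sqrt{\log m}$ and $Q_r=[-r,r]^D$. With high probability $Q_R$ contains every $z_j$. We call $f$ *escaped* if

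$$\sup_{Q_R}|f|\le m^{-1}\|f\|_\gamma\quad\text{and}\quad\|f\|_\gamma\ge m .$$

For an escaped surrogate, at most a fraction $1/m$ of the KMP's absolute mass lies in $Q_R$. The total absolute mass is at least one, while the true posterior has mass $O(m^{-2})$ outside $Q_R$. Hence, for large $m$,

$$f_{\beta,\lambda}\text{ escaped}\quad\Longrightarrow\quad e(\beta,\lambda)\ge2-3/m. \tag{3.1}$$

The KML is an entire function. Let $M_f(r)$ be its maximum modulus on the complex polydisc of radius $r$.

**Theorem 3.1.** *Fix $0<\eta<1/(2D)$ and deterministic floors $m^{\eta-1/(2D)}\le\beta_0\le1$. There is a constant $C_*=C_*(D,\eta)\ge1$ such that the following holds with high probability, where $W=C_*/\beta_0^2$. For every $\beta\ge\beta_0$ and $\lambda\ge0$, the KML is either escaped or coarse, meaning that*

$$M_f(2R)\le m^{W}\|f\|_\gamma\quad\text{and}\quad\|f\|_\gamma\le\exp(m^{1/D}).$$

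The proof is in Appendix A.3. A small $\lambda$ forces the KML to fit noise at a high polynomial degree $k$. Its kernels are all centered in $Q_R$, so it then grows like a polynomial of that degree outside $Q_R$. Once $k$ exceeds a constant multiple of $\beta_0^{-2}\log m$, this growth overwhelms the Gaussian prior.

### 3.2 Learning: Global Maximization of the Marginal Likelihood

Shrinking the length scale can avoid the dichotomy. We next show that global maximization of the learning objective does not take this route.

**Theorem 3.2.** *Suppose $L\in C^s(\mathbb R^D)$ with $s>D/2$. With high probability,*

$$\sup_{\beta>0,\ \lambda\ge0}q_{\beta,\lambda}\ >\ m\cdot\sup\{|q_{\beta,\lambda}|:f_{\beta,\lambda}\text{ is not escaped}\}.$$

*In particular, every pair whose MKML is at least half the supremum has $e(\beta,\lambda)\ge2-3/m$.*

The proof is in Appendix A.4. The hypothesis holds whenever $\Lambda\in C^s([0,1]^D)$. Since $\epsilon$ is fixed, the failure comes from the hyperparameters of the embedding alone.

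### 3.3 Inference: Exact Rates for the Kernel Means Posterior

Now fix $\beta_0\in(0,1]$ and define the oracle error

$$e_m^*=\inf_{\beta\ge\beta_0,\ \lambda\ge0}e(\beta,\lambda).$$

The oracle sees both the simulations and the true posterior. A lower bound on $e_m^*$ therefore applies to every tuning rule that respects the floor. Take $W$ from Theorem 3.1 with $\eta=1/(4D)$, and let $\varphi(z)=e^{-W|z|^2}$.

**Theorem 3.3.** *With high probability,*

$$e_m^*\ \ge\ (2\pi)^{-D/2}\sup_{|\omega|_\infty\ge4W\sqrt{\log m}}\Big|\int L(z)\varphi(z)e^{i\omega\cdot z}dz\Big|-\frac1m .$$

*The same bound holds for $\inf_{\beta\ge\beta_0,\lambda\ge0}\|f_{\beta,\lambda}-L\|_\gamma$.*

This bound applies to each individual likelihood. It yields both comparisons between the coordinate systems.

**Theorem 3.4.** *Let $\Lambda\in C^s([0,1]^D)$.*

1. *If $s>D/2$, then for each fixed $\beta$ there are $\lambda_m$ with $e^\circ(\beta,\lambda_m)=O_p(m^{-s/(2s+D)})$.*
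2. *For every $s$, $e_m^*=O_p((\log m)^{-s/2})$.*
3. *For every $s$, there is such a simulator, with a Gaussian $\epsilon$-kernel, and a constant $c>0$ for which $e_m^*\ge c(\log m)^{-s/2}$ with high probability.*

For $s>D/2$, accuracy $\delta$ thus costs polynomially many simulations before the transformation and $\exp(\Theta(\delta^{-2/s}))$ in the worst case after it.

**Theorem 3.5.** *Let $\Lambda$ be real analytic on a neighborhood of $[0,1]^D$.*

1. *For each fixed $\beta$ there are $\lambda_m$ with $e^\circ(\beta,\lambda_m)=O_p\big(\sqrt{(\log m)^D/m}\big)$.*
2. *We have $e_m^*=O_p(m^{-a})$ for some $a>0$ if and only if $\Lambda$ is a polynomial.*

The loss can be removed by changing the estimator, at the cost of its closed forms.

**Proposition 3.6.** *Let $\Lambda\in C^s([0,1]^D)$ and fix $\beta$. In the transformed coordinates, replace $f$ by $\min\{1,\max\{0,f\}\}$ before normalizing. For suitable $\lambda_m$, the error is $O_p\big(m^{-s/(2s+D)}(\log m)^{\max(s,1)/2}\big)$.*

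Appendix A.5 proves the lower bounds, and Appendix A.6 proves the upper bounds.

## 4 Related Work

Smale and Zhou (2003) showed that a fixed Gaussian kernel approximates functions of finite smoothness only logarithmically in the RKHS radius. This limits ridge regression when $\lambda$ is polynomially small, but leaves smaller $\lambda$ open. On compact domains, exponentially small regularization recovers the usual nonparametric rate (Lin and Reimherr, 2024). Theorem 3.1 shows that this remedy fails under a Gaussian design, whatever the regularization. Shrinking length scales are a separate remedy (Eberts and Steinwart, 2013). Our upper bounds use standard arguments, and the truncation argument is that of Györfi et al. (2002).

The instability is related to Runge's phenomenon and to the conflict between stability and fast convergence proved by Platte et al. (2011). Polynomial least squares from Gaussian samples is known to be badly conditioned (Tang and Zhou, 2014). Our lower bounds concern the realized error for a fixed likelihood. They survive normalization and hold simultaneously over a continuum of hyperparameters. We know of no earlier bound of this kind for Gaussian kernel ridge regression.

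Theorem 3.2 uses the convergence of kernel regression to polynomial regression in the flat limit (Barthelmé et al., 2023). Karvonen and Oates (2023) prove ill-posedness for the Gaussian process marginal likelihood, which is a different objective from the MKML. Karvonen and Oates (2026) discuss other weaknesses of the Gaussian kernel. Lemma A.3 follows the distance-to-subspace idea of Tao and Vu (2006).

## 5 Examples

### 5.1 Toy Problem: Gaussian Location

Let $x\sim\mathcal N(\theta,\varsigma^2I)$ with $\varsigma>0$, and use a Gaussian $\epsilon$-kernel. Then (2.1) holds and $\Lambda(\theta)\propto\exp(-|\theta-y|^2/2(\varsigma^2+\epsilon^2))$. In the original coordinates, $\Lambda\in\mathcal H$ for $\beta^2=\varsigma^2+\epsilon^2$. The ordinary choice $\lambda=1/m$ then gives error $O_p(\sqrt{(\log m)^D/m})$, as shown in Appendix A.6. After the transformation, Theorem 3.5 excludes every polynomial rate for length scales bounded below.

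### 5.2 Regression under a Gaussian Design

The squared error of ridge regression is often summarized by

$$\inf_{g\in\mathcal H}\big\{\|g-L\|_{L^2(\gamma)}^2+\lambda\|g\|_{\mathcal H}^2\big\}+\mathcal N(\lambda)/m,$$

where $\mathcal N$ is the effective dimension (Caponnetto and De Vito, 2007). For a Gaussian kernel and Gaussian design, the explicit eigenvalues give $\mathcal N(\lambda)=O(\log^D(1/\lambda))$ (Rasmussen and Williams, 2006, §4.3.1).

Take the likelihood of Theorem 3.4(3), fix $\beta$, and set $\lambda=\exp(-\beta^2m^{1/(2D)})$. The approximant (A.10) with $\Omega=m^{1/(4D)}$ makes the summary polynomially small. By Theorem 3.3, the actual squared error is at least $c(\log m)^{-s}$ for every $\lambda$, with high probability. The summary therefore cannot be extended to all regularizations, even in this standard model.

## 6 Conclusion

With length scales bounded below, transforming a uniform prior to a Gaussian can turn a polynomial simulation cost into an exponential one, and no regularization prevents it. For smooth, noisy simulators, global maximization of the MKML fails even without that bound. These results assume a fixed tolerance and exact arithmetic. Theorem 3.2 does not cover local optimization, or the constraint tying $\lambda$ to $\beta$ used in most of the original experiments.

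## A Proofs

Sections A.1 and A.2 collect deterministic and probabilistic tools. Sections A.3 and A.4 treat the KML and MKML, and Sections A.5 and A.6 treat the KMP.

We write $N=\log m$ and take $m$ sufficiently large. A bold letter such as $\mathbf f$ denotes a vector of values at the $z_j$, and $|\cdot|$ is the Euclidean norm. In Sections A.1–A.4, constants $C$ depend only on $D$ and $\eta$.

### A.1 Polynomial and Kernel Properties

Let $\mathcal P_n$ be the polynomials of total degree at most $n$, where $n\ge1$, and let $\|\cdot\|_E$ be the supremum norm on $E$. For $p=\sum a_\alpha z^\alpha\in\mathcal P_n$ and measurable $E\subset Q_r$,

$$\|p\|_{Q_r}\le\Big(\frac{4D\operatorname{vol}Q_r}{\operatorname{vol}E}\Big)^n\|p\|_E,\qquad \sum_\alpha|a_\alpha|r^{|\alpha|}\le C^n\|p\|_{Q_r}. \tag{A.1}$$

The first inequality is due to Brudnyi and Ganzburg (1973). It implies that $|p|\ge(8D)^{-n}\|p\|_{Q_r}$ on at least half of $Q_r$. The second follows by Chebyshev expansion in each coordinate.

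If $T_kf$ is the Taylor polynomial of degree $k$ of an entire function, Cauchy's estimate along complex lines gives

$$\|f-T_kf\|_{Q_R}\le M_f(r)(R/r)^k\qquad(r\ge2R). \tag{A.2}$$

Put $\ell_0=\ell(0,\cdot)$. The functions $z^\alpha\ell_0/(\beta^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$. Hence multiplication by a coordinate has norm at most $\beta\sqrt{n+1}$ on $\ell_0\mathcal P_n$. Also, $|h(z)|\le\|h\|_{\mathcal H}\exp(|\operatorname{Im}z|^2/\beta^2)$ for complex $z$.

Let $\Pi_n$ be the orthogonal projection onto $\ell_0\mathcal P_n$. For real $z$ and $t=|z|^2/\beta^2$, the same basis gives

$$\|(I-\Pi_n)\ell(z,\cdot)\|_{\mathcal H}^2=\mathbb P[\operatorname{Poisson}(t)>n]\le\min\{t^{n+1},(et/n)^n\}. \tag{A.3}$$

### A.2 Properties of the Simulations

All $z_j$ lie in $Q_R$ with probability at least $1-2D/m$, and we work on this event. Let $\bar n=\lfloor c_0m^{1/D}\rfloor$ for a small $c_0=c_0(D)$. Set $\varrho_n=R$ if $n\le m^{1/D-\eta}$, and $\varrho_n=1$ otherwise.

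**Lemma A.1.** *With high probability, for all $1\le n\le\bar n$ and $p=\sum a_\alpha z^\alpha\in\mathcal P_n$,*

$$\sum_\alpha|a_\alpha|\varrho_n^{|\alpha|}\le C^n\max_j|p(z_j)|.$$

*Proof.* For a fixed cube $Q$, the sets $\{z\in Q:p(z)^2\ge t\}$ with $p\in\mathcal P_n$ have VC dimension at most $d=\dim\mathcal P_{2n}$ (Dudley, 1978). If $d\le m$ and $m\mu\ge8$, the sample misses some such set of probability at least $\mu$ with probability at most $2(2em/d)^d2^{-m\mu/2}$ (Blumer et al., 1989).

For $Q=Q_1$, every subset of half the volume has probability bounded below. Taking $n=\bar n$ and $c_0$ small, the sample meets all sets in the class that fill half of $Q$, with high probability.

For $Q=Q_{\sqrt{\eta N}}$ and $n=\lfloor m^{1/D-\eta}\rfloor$, the same conclusion follows from $\mu\ge m^{-D\eta/2}/C$ and $d\le Cm^{1-D\eta}$. Now apply (A.1), noting that $R/\sqrt{\eta N}$ is constant. ∎

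The next lemma controls exact interpolation. Theorem 3.2 requires that the constant $\eta$ in its exponent can be arbitrarily small.

**Lemma A.2.** *Let $n=\lceil Dm^{1/D}\rceil$. With high probability, for every $\beta>0$ and every $j$ there is $g_j\in\mathcal H$ with $g_j(z_i)=\mathbf 1\{i=j\}$ and*

$$\|g_j\|_{\mathcal H}\le C^n\exp(\eta m^{1/D}N)\max\{1,\beta\sqrt n\}^n .$$

*Proof.* For each index set $S$, counting dimensions gives a polynomial $p_S$ of degree at most $\lceil D|S|^{1/D}\rceil$ that vanishes at $(z_i)_{i\in S}$ and has $\|p_S\|_{Q_R}=1$. Choose it as a measurable function of these points. Let $d\ge1$ bound its degree. By (A.1), conditionally on these points and independently for $j\notin S$,

$$\mathbb P\big[z_j\in Q_R,\ |p_S(z_j)|<e^{-u}\big]\le CR^De^{-u/d}. \tag{A.4}$$

A *cardinal polynomial* for $j$ in $S$ equals one at $z_j$ and zero at the other points of $S$. Its norm will mean its supremum on $Q_R$. Call $S$ *$u$-free* if each of its indices has a cardinal polynomial of degree at most $u$ and norm at most $e^u$.

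We use the following patching step. Suppose the indices $i\in S\setminus T$ have cardinal polynomials $c_i$ in $S$ of norm at most $e^u$, and $T\subset S$ is $u'$-free, with polynomials $c_j'$. Then

$$c_j'-\sum_{i\in S\setminus T}c_j'(z_i)\,c_i$$

is cardinal for $j\in T$ in $S$. Its norm is at most $e^{u'}(1+me^u)$, and the maximum degree does not increase.

*Claim: for each $a\in[0,1)$ there is $\alpha<1/D$ such that, with high probability, all sets of size at most $m^a$ are $m^\alpha$-free.*

This is trivial for $a=0$. Suppose it holds for $(a,\alpha)$, and let $a<a'<(Da+1)/(D+1)$. Choose $\alpha'\in(\alpha,1/D)$ with $a+\alpha'-a'/D>a'$, and put $k=\lfloor m^a\rfloor$.

There are at most $\exp(Cm^{a'}N)$ disjoint pairs $(S',T)$ with $|S'|\le m^{a'}$ and $|T|=k$. For each pair, (A.4) bounds the probability that all points of $T$ lie in $Q_R$ and satisfy $|p_{S'}|<\exp(-m^{\alpha'})$ by $\exp(-km^{\alpha'-a'/D}/C)$. With high probability this occurs for no pair.

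Now let $|S|\le m^{a'}$. Every $k$-subset $T\subset S$ contains an index $j$ with $|p_{S\setminus T}(z_j)|\ge\exp(-m^{\alpha'})$. Multiply $p_{S\setminus T}/p_{S\setminus T}(z_j)$ by the cardinal polynomial for $j$ in $T$. The product is cardinal in $S$, with degree at most $2m^{\alpha'}$ and norm at most $\exp(2m^{\alpha'})$.

Fewer than $k$ indices of $S$ therefore lack such a polynomial. Patching shows that $S$ is $4m^{\alpha'}$-free, which proves the claim for $a'$. The iterates of $a\mapsto(Da+1)/(D+1)$ tend to one, so the claim holds for all $a<1$.

Finally, apply (A.4) to $S=\{1,\dots,m\}\setminus\{j\}$ with $u=\frac\eta2m^{1/D}N$. By Markov's inequality, with high probability at most $m^{1-\eta/(4D+4)}$ indices have $|p_S(z_j)|<e^{-u}$. The claim and patching then give cardinal polynomials $c_j\in\mathcal P_n$ for the whole sample, of norm at most $\exp(\eta m^{1/D}N)$.

Set $g_j=c_j\,\ell(z_j,\cdot)$ and expand $c_j$ about $z_j$. By (A.1), its coefficients have absolute sum at most $C^n\|c_j\|_{Q_R}$. Since $\|(z-z_j)^\alpha\ell(z_j,\cdot)\|_{\mathcal H}=\beta^{|\alpha|}\sqrt{\alpha!}$, the bound follows. ∎

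Let $P_n$ be the orthogonal projection of $\mathbb R^m$ onto $\{\mathbf p:p\in\mathcal P_n\}$. We use the convex Poincaré inequality: a convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most one (Boucheron et al., 2013, Theorem 3.17).

**Lemma A.3.** *With high probability, $|(P_{2k}-P_k)\boldsymbol\kappa|\ge1$ for every power of two $k\in[N,\bar n/2]$.*

*Proof.* Condition on a design satisfying Lemma A.1. Evaluation is injective on $\mathcal P_{2k}$, so $P_{2k}-P_k$ has rank at least $k$. The norm in question has second moment at least $\sigma^2k$ and variance at most one. By Chebyshev's inequality, it is below one with probability $O(1/k)$. These probabilities sum to $O(1/N)$. ∎

### A.3 Dichotomy for the Kernel Means Likelihood

Work on the events of Lemmas A.1–A.3. The rest of this section is deterministic. Let $A=A(D,\eta)$ be a sufficiently large constant, on which the constants $C$ do not depend. Let $k_0$ be the power of two in $[AN/\beta_0^2,\,2AN/\beta_0^2)$, so that $k_0=o(\bar n)$.

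For $\beta\ge\beta_0$, put $\Gamma_n=n\beta^2/N$. If $n\ge k_0$, then $\Gamma_n\ge A$ and $m\le e^n$. The assumption on $\beta_0$ also gives

$$n>m^{1/D-\eta}\quad\Longrightarrow\quad\beta_0^2n\ge m^\eta\ \text{ and }\ \Gamma_n\ge m^{\eta/2}\max\{1,\beta^2\}. \tag{A.5}$$

Since $|z_j|^2\le4DN$, (A.3) implies

$$\|(I-\Pi_n)\ell(z_j,\cdot)\|_{\mathcal H}\le(4eD/\Gamma_n)^{n/2}\le\Gamma_n^{-n/4}\qquad(n\ge k_0). \tag{A.6}$$

**Lemma A.4.** *If $k_0\le n\le\bar n$, $p\in\mathcal P_n$ and $\max_j|p(z_j)|\le\sqrt m$, then there is $g\in\mathcal H$ with $|\mathbf g-\mathbf p|\le m^{-2}$ and $\|g\|_{\mathcal H}\le\Gamma_n^{2n}$.*

*Proof.* Take $g=p\chi$, where $\chi=\ell_0\sum_{i\le n}(|z|^2/2\beta^2)^i/i!$. The Poisson bound in (A.3) gives $0\le1-\chi(z_j)\le\Gamma_n^{-n/2}\le m^{-3}$, which proves the first assertion.

The $i$th term of $\chi$ has norm at most $D^i$, because $\sqrt{(2i)!}\le2^ii!$. Hence

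$$\|g\|_{\mathcal H}\le(n+1)D^n\sum_\alpha|a_\alpha|(\beta\sqrt{3n})^{|\alpha|}.$$

We have $\beta\sqrt n/\varrho_n\le\Gamma_n$, using (A.5) when $\varrho_n=1$. Lemma A.1 bounds the right side by $(C\Gamma_n)^n\le\Gamma_n^{2n}$. ∎

**Proof of Theorem 3.1.** Call a power of two $k\in[k_0,\bar n/2]$ *admissible* if $m\lambda\Gamma_{2k}^{8k}\le1/4$. Let $k$ be the largest admissible value, or $k_0$ if there is none.

*Step 1: bounding the weights.* We first show that

$$\|(G+m\lambda I)^{-1}\|\le\Gamma_k^{Ck}. \tag{A.7}$$

If no value is admissible, or if $k\le\bar n/4$, then $(m\lambda)^{-1}\le4\Gamma_{4k}^{16k}$, which suffices. Otherwise $k>\bar n/4$. The entry $(G^{-1})_{jj}$ is the least squared norm of an interpolant of the $j$th unit vector, so $\|G^{-1}\|\le\sum_j\|g_j\|_{\mathcal H}^2$. Lemma A.2 and (A.5) now give (A.7).

Put $r=\beta_0\sqrt k\ge\sqrt A\,R/2$ and $M=M_f(r)$. The entries of $G$ and $\boldsymbol\kappa$ are nonnegative, $G_{jj}=1$, and $\|G\|\le m$. Therefore

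$$\boldsymbol\kappa^{\top}\mathbf f\ge\frac{\boldsymbol\kappa^{\top}G\boldsymbol\kappa}{m(1+\lambda)}\ge\frac{|\boldsymbol\kappa|^2}{m(1+\lambda)},$$

and so $|\boldsymbol\kappa|\le m^{3/2}(1+\lambda)M$. We also have $|\boldsymbol\kappa|\le\sqrt m$ and $\lambda\|(G+m\lambda I)^{-1}\|\le1$. Together with (A.7), these give

$$\sum_j|v_j|\le\Gamma_k^{C_1k}\min\{1,M\}$$

for a positive integer $C_1=C_1(D,\eta)$.

*Step 2: comparing complex growth with prior mass.* Let $n=8C_1k$, and write $f=\ell_0p+h$ with $\ell_0p=\Pi_nf$. By (A.6),

$$\|h\|_{\mathcal H}\le A^{-n/8}\min\{1,M\}.$$

On the polydisc of radius $r$, we have $|\ell_0|\le e^{Dk}$ and $|h|\le e^{Dk}\|h\|_{\mathcal H}$. On $Q_r$, we have $\ell_0\gamma\ge C^{-k}$. Moreover, (A.1) gives $M_p(r)\le C^n\int_{Q_r}|p|$. Combining these bounds,

$$M\le C^n\big(\|f\|_\gamma+\|h\|_{\mathcal H}\big)\le C^n\big(\|f\|_\gamma+A^{-n/8}M\big).$$

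For large $A$ the last term can be absorbed, so

$$M\le C_2^k\|f\|_\gamma,\qquad C_2=C_2(D,\eta)\ge e. \tag{A.8}$$

*Step 3: if no value is admissible, $f$ is coarse.* Here $k=k_0$. Since $r\ge2R$, (A.8) gives the first inequality with $C_*=2A\log C_2$.

For the second, note that $n=O(m^{1/D-2\eta}N)$, so $n\le\bar n$. Since $|\mathbf f|\le\sqrt m$, we have $|p(z_j)|\le(\sqrt m+1)e^{2DN/\beta_0^2}\le C^n$. Lemma A.1 and $\|z^\alpha\|_\gamma\le n^{n/2}$ for $|\alpha|\le n$ give

$$\|f\|_\gamma\le C^nn^{n/2}+1\le\exp(m^{1/D}).$$

*Step 4: if $k$ is admissible, $f$ is escaped.* Apply Lemma A.4 to the polynomial of degree at most $2k$ with values $P_{2k}\boldsymbol\kappa$. The resulting $g$ has penalty at most $1/4$. The minimizing property of $f$ and Lemma A.3 give

$$|\boldsymbol\kappa-\mathbf f|^2\le|\boldsymbol\kappa-P_{2k}\boldsymbol\kappa|^2+\tfrac12\le|\boldsymbol\kappa-P_k\boldsymbol\kappa|^2-\tfrac12 .$$

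These residuals have norm at most $\sqrt m$. Thus $\mathbf f$ is at distance at least $1/(4\sqrt m)$ from the range of $P_k$. By (A.2),

$$t:=M(R/r)^k\ge\|f-T_kf\|_{Q_R}\ge\frac1{4m}.$$

Consequently $|T_kf(z_j)|\le\sqrt m+t\le C^kt$, and Lemma A.1 yields $\|f\|_{Q_R}\le(CR/\varrho_k)^kt$. We have $R^2/(\varrho_kr)\le2/\sqrt A$, using (A.5) when $\varrho_k=1$. By (A.8), both $\|f\|_{Q_R}$ and $1/(4m)$ are therefore at most $(C/\sqrt A)^k\|f\|_\gamma$. For large $A$, the factor $(C/\sqrt A)^k$ is at most $m^{-3}$, so $f$ is escaped. ∎

### A.4 Maximization of the Marginal Kernel Means Likelihood

**Proof of Theorem 3.2.**

*Step 1: the flat limit.* Fix data satisfying Lemma A.1, and let $n\le\bar n$. Let $p_n\in\mathcal P_n$ be the least squares polynomial. Take $\lambda=\beta^{-2n-1}$, write $f=\ell_0p+h$ with $\ell_0p=\Pi_nf$, and let $\beta\to\infty$.

Since $\|f\|_{\mathcal H}\le\lambda^{-1/2}$, (A.3) gives $|h(z)|\le\beta^{-1/2}|z|^{n+1}$. The coefficients of $p$ stay bounded by Lemma A.1. The competitor $\ell_0p_n$ has penalty $O(1/\beta)$, so every limit point of $p$ minimizes the residual and equals $p_n$. By dominated convergence,

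$$\sup_{\beta,\lambda}q_{\beta,\lambda}\ge\int p_n\gamma=\mathbf w_n^{\top}\boldsymbol\kappa .$$

Here $\mathbf w_n$ is the vector in the range of $P_n$ that satisfies $\mathbf w_n^{\top}\mathbf p=\int p\gamma$ for all $p\in\mathcal P_n$.

*Step 2: some flat limit is large and positive.* Fix an integer $J\ge1$. Let $n_0$ be the largest even integer at most $8^{-J}\bar n$, and put $n_i=8^in_0$ for $i\le J$. For these degrees,

$$n^{n/3}\le\frac{(n-1)!!}{\sqrt m\,R^n}\le|\mathbf w_n|\le C^nn^{n/2}\le n^n .$$

The lower bound tests the $n$th power of one coordinate, and the upper bound uses Lemma A.1.

Since $P_k\mathbf w_n=\mathbf w_k$ for $k\le n$, the increments $\mathbf w_{n_i}-\mathbf w_{n_{i-1}}$ are orthogonal to each other and to the range of $P_{n_0}$. Let $\mathbf u_1,\dots,\mathbf u_J$ be their normalizations. Jackson's theorem on $Q_R$ and $s>D/2$ give

$$|\mathbf u_i^{\top}\mathbf L|=O\big(\sqrt m\,(R/n_0)^s\big)=o(1).$$

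Given the design, $Y_i=\mathbf u_i^{\top}(\boldsymbol\kappa-\mathbf L)$ has mean zero, variance at least $\sigma^2$, and fourth moment at most four. Hölder's inequality gives $\mathbb E(Y_i)_+\ge2c$, where $c=\sigma^3/8$.

The variable $H=(\sum_i(Y_i-c)_+^2)^{1/2}$ is a convex 1-Lipschitz function of $\boldsymbol\kappa$, and $\mathbb EH^2\ge c^2J$. Hence

$$\mathbb P[H=0]\le\operatorname{Var}H/\mathbb EH^2\le1/(c^2J).$$

When $H>0$, some $i$ has $\mathbf u_i^{\top}\boldsymbol\kappa\ge c/2$. For this $i$,

$$\mathbf w_{n_i}^{\top}\boldsymbol\kappa\ge\tfrac c4\,n_i^{n_i/3}-\sqrt m\,n_i^{n_i/8}\ge\exp(\tau m^{1/D}N),$$

where $\tau>0$ depends only on $D$ and $J$.

*Step 3: surrogates that have not escaped score less.* Choose $0<\eta<1/(2D)$ with $(D+3)\eta<\tau/2$, and set $\beta_0=m^{\eta-1/(2D)}$.

If $\beta\ge\beta_0$ and $f$ is not escaped, Theorem 3.1 gives $|q|\le\exp(m^{1/D})$. If $\beta<\beta_0$, comparison with the interpolant $\sum_j\kappa_jg_j$ from Lemma A.2 gives, for every $\lambda$,

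$$|q|\le\|f\|_{\mathcal H}\le\sum_j\|g_j\|_{\mathcal H}\le\exp\big((D+3)\eta\,m^{1/D}N\big).$$

The asserted inequality thus holds with probability at least $1-1/(c^2J)-o(1)$. Since $J$ is arbitrary, it holds with high probability. The error bound follows from (3.1). ∎

### A.5 Lower Bounds for the Kernel Means Posterior

From here on, constants may also depend on the simulator, on $s$, and on the fixed length scale or floor.

**Proof of Theorem 3.3.** Since $\varphi\le(2\pi)^{D/2}\gamma$, the claimed lower bound is at most one. It therefore holds for escaped surrogates and for errors exceeding one.

Let $f$ be coarse, and let $F$ be a scalar multiple of $f$ with $\|F-L\|_\gamma\le1$. Then $M_F(2R)\le2m^W$. Choose a coordinate with $|\omega_d|\ge4W\sqrt N=2WR$. In $\int_{Q_R}F\varphi e^{i\omega\cdot z}$, replace that coordinate's interval by the other three sides of the rectangle reaching imaginary part $\operatorname{sign}(\omega_d)R/2$.

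On all three sides, the analytic continuation satisfies $|\varphi e^{i\omega\cdot z}|\le e^{-3WR^2/4}=m^{-3W}$. The integral is thus $O(R^Dm^{-2W})$. Also, $\int_{Q_R^c}L\varphi=O(m^{-4W})$. It follows that

$$\Big|\int L\varphi e^{i\omega\cdot z}\Big|\le(2\pi)^{D/2}\|F-L\|_\gamma+\frac1m .$$

For the first assertion take $F=Zf/q$, so that $\|F-L\|_\gamma=Ze(\beta,\lambda)\le e(\beta,\lambda)$. For the second take $F=f$. ∎

**Proof of Theorem 3.4(3).** Let $w\ge0$ be a nonzero smooth function of compact support, and let $z^{(1)}$ be the first coordinate. Put

$$L(z)=\tfrac12+c\,w(z)\sum_{i\ge0}2^{-is}\cos(2^iz^{(1)}),$$

with $c>0$ small enough that $1/4\le L\le3/4$. This lacunary series is in $C^s$. Since $w$ has compact support, $\Lambda=L\circ\Phi^{-1}$ extends to a member of $C^s([0,1]^D)$.

Let the simulator return either $y$, where $\kappa=1$, or a point where $\kappa=1/8$, with probabilities chosen so that the mean is $L$. The variance is $(1-L)(L-1/8)\ge1/32$, so (2.1) holds.

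At $\omega=(2^i,0,\dots,0)$, the Fourier integral in Theorem 3.3 equals $\frac c2\,2^{-is}\int w\varphi+o(2^{-is})$. Indeed, $\varphi$ and $w\varphi$ are Schwartz functions, and all other frequencies are at distance at least $2^{i-1}$. Now choose the least $2^i\ge4W\sqrt N$. ∎

**Proof of necessity in Theorem 3.5(2).** Suppose $e_m^*=O_p(m^{-a})$. The supremum in Theorem 3.3 is deterministic, so it is $O(m^{-\min(a,1)})$. The Fourier transform of $L\varphi$ is therefore $O(e^{-c|\omega|^2})$. By inversion, $L$ extends to an entire function with $|L(z)|\le Ce^{C|z|^2}$.

Fix all coordinates but one at real values. We first show that $\Lambda$ is entire in the remaining variable.

The function $\Phi$ has no critical points, and its only finite asymptotic values are $0$ and $1$. To verify the latter, note that $\Phi$ tends to infinity along the imaginary axis. A curve to infinity on which $\Phi$ converges therefore ends in the right or left half-plane. In the right half-plane, $1-\Phi(z)\sim e^{-z^2/2}/(\sqrt{2\pi}z)$. A nonzero limit would force $z^2/2+\log z$ to converge, which is impossible. The left half-plane is symmetric.

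An entire function is a covering map over the complement of the closure of its critical and asymptotic values (Nevanlinna, 1970). Hence the germ $\Lambda=L\circ\Phi^{-1}$ continues along every path in $\mathbb C\setminus\{0,1\}$. The fundamental group of this domain is generated by two loops arbitrarily close to $[0,1]$, where $\Lambda$ is single-valued and analytic. The continuation is thus single-valued and regular at $0$ and $1$, so $\Lambda$ is entire.

Pólya (1926) proved that entire functions $g,h$ with $h(0)=0$ satisfy $M_{g\circ h}(r)\ge M_g(c\,M_h(r/2))$ for an absolute constant $c>0$. Take $h=\Phi-1/2$ and $g=\Lambda(1/2+\cdot)$. The values on the imaginary axis give $M_h(r/2)\ge e^{r^2/12}$ for large $r$. Hence

$$M_g\big(ce^{r^2/12}\big)=O(e^{Cr^2}).$$

By Liouville's theorem, $g$ is a polynomial of degree at most $12C$. This degree bound does not depend on the fixed coordinates. It holds in each variable, so $\Lambda$ is a polynomial. ∎

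### A.6 Upper Bounds for the Kernel Means Posterior

A vanishing bound on the $L^2$ error of the likelihood under the prior gives the same bound for the posterior error, since the normalizer then tends to $Z>0$.

The following inequality holds in either coordinate system. Put $\|h\|_m^2=|\mathbf h|^2/m$, $\|h\|_*^2=\|h\|_m^2+\lambda\|h\|_{\mathcal H}^2$, and $d_\lambda=\operatorname{tr}G(G+m\lambda I)^{-1}$. For $g\in\mathcal H$ depending only on the design,

$$\mathbb E\big[\|f-g\|_*^2\mid\text{design}\big]\le\|L-g\|_m^2+\lambda\|g\|_{\mathcal H}^2+d_\lambda/m. \tag{A.9}$$

To see this, split $f$ into the fits to $\mathbf L$ and to $\boldsymbol\xi=\boldsymbol\kappa-\mathbf L$. The squared distance of the first fit from $g$ is the excess of the noiseless objective at $g$ over its minimum. The second fit has mean zero and squared norm $\boldsymbol\xi^{\top}G(G+m\lambda I)^{-1}\boldsymbol\xi/m$.

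We have $d_\lambda\le1/\lambda$. Splitting $G$ according to $\Pi_n$ also gives

$$d_\lambda\le\dim\mathcal P_n+\lambda^{-1}\max_j\|(I-\Pi_n)\ell(z_j,\cdot)\|_{\mathcal H}^2 .$$

**Proof of Theorems 3.4(1) and 3.5(1).** Center the cube at the origin. Let $n\to\infty$ with $n^{2D}=o(m/N)$, and let $\lambda\ge n^{-4n}$. By (A.3), $|(I-\Pi_{5n})h|\le\sqrt\lambda\|h\|_{\mathcal H}$ on the cube. In particular, $d_\lambda=O(n^D)$.

Suppose the squares of an orthonormal basis of a function space sum to at most $cm/\log m$, for a small absolute constant $c$. Then its empirical and population squared norms agree within a factor two with high probability (Cohen et al., 2013, Theorem 1). For the Legendre basis of $\mathcal P_{5n}$, the sum is at most $(5n+1)^{2D}$. Since $\ell_0$ is bounded above and below on the cube, we obtain $\|h\|_{L^2}\le C\|h\|_*$ for all $h\in\mathcal H$.

Take $\lambda=n^{-4n}$ and $g=\ell_0p$, where $p\in\mathcal P_n$ is a best uniform approximation of $\Lambda/\ell_0$. Then $\|g\|_{\mathcal H}\le C^nn^{n/2}$, so $\lambda\|g\|_{\mathcal H}^2\le1/m$ when $n\ge N$. The approximation error is $O(n^{-s})$ in the Hölder case and $O(e^{-cn})$ in the analytic case. Apply (A.9) with $n=\lceil m^{1/(2s+D)}\rceil$ and $n=\lceil CN\rceil$, respectively.

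If $\Lambda\in\mathcal H$, as in Section 5.1, take instead $g=\Lambda$, $\lambda=1/m$ and $n=\lceil N\rceil$. ∎

**Proof of Theorem 3.4(2) and sufficiency in Theorem 3.5(2).** Take $\beta=\beta_0$ and $\lambda=m^{-1/3}$. The empirical and population covariance operators differ by $O_p(m^{-1/2})$ in Hilbert–Schmidt norm. Thus, with high probability, $\|h\|_{L^2(\gamma)}\le\|h\|_*$ for all $h\in\mathcal H$.

Let $\delta=m^{-a}$ with $0<a\le1/(4D)$, and put $u=Le^{-\delta|z|^2}$. Then $\|u-L\|_{L^2(\gamma)}=O(\delta)$. Let $\psi$ be a smooth even cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. Define $g$ by $\widehat g=\widehat u\,\psi(\cdot/\Omega)$. The Fourier formula for the Gaussian RKHS norm gives

$$\|g\|_{\mathcal H}^2\le C\delta^{-D/2}e^{\beta^2\Omega^2/2}. \tag{A.10}$$

For $\Omega=\sqrt N/(2\beta)$, we get $\lambda\|g\|_{\mathcal H}^2=O(m^{-1/12})$. Also, $d_\lambda/m\le m^{-2/3}$.

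If $\Lambda\in C^s$, then $u$ has uniformly bounded $C^s$ norm, so $\|g-u\|_\infty=O(\Omega^{-s})$.

If $\Lambda$ is a polynomial, then $|u(x+it)|\le Ce^{C|t|^2-\delta|x|^2}$. A contour shift gives $|\widehat u(\omega)|\le C\delta^{-D/2}e^{-c|\omega|^2}$. Hence $\|g-u\|_\infty$ is polynomially small when $a$ is small enough. In both cases, (A.9) completes the proof. ∎

**Proof of Proposition 3.6.** Use the notation of Section A.3 with floor $\min\{\beta,1\}$ and $\eta=1/(4D)$. Take $n=\lceil m^{1/(2s+D)}\rceil$ and $\lambda=\Gamma_n^{-5n}$.

Apply Lemma A.4 to a Jackson approximant of $L$ on $Q_R$. By (A.6) at degree $24n$, we have $d_\lambda=O(n^D)$. Thus (A.9) gives

$$\|f-L\|_m=O_p\big((R/n)^s+\sqrt{n^D/m}\big).$$

Since $\sum_j|v_j|\le1/\lambda$, (A.6) also shows that $f$ is uniformly within $1/m$ of the linear space $V=\ell_0\mathcal P_{24n}$.

Write $\bar g$ for the truncation of $g$ to $[0,1]$. For any design distribution,

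$$\sup_{g\in V}\big(\|\bar g-L\|_{L^2}-2\|\bar g-L\|_m\big)_+=O_p\big(\sqrt{\dim V\cdot\log m/m}\big)$$

(Györfi et al., 2002, proof of Theorem 11.3). Truncation is 1-Lipschitz and does not increase the empirical error. The truncated KML therefore has $L^2(\gamma)$ error $O_p\big((R/n)^s+\sqrt{n^DN/m}\big)$, which is the stated rate. ∎
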